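# How to analyze a second order stochastic process under strong measurement noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift and diffusion of a stochastically forced second order equation often have to be estimated from noisy positions alone. The embedding approach of Lehle and Peinke does this for weak Gaussian measurement noise, with a limited order of accuracy. Here both restrictions are removed. Given the path, the measurement errors only need to be independent and centered, with variance at most $\sigma^2$. Products of interleaved subseries then yield moments in which the noise cancels exactly. For sufficiently smooth coefficients of linear growth, these moments are accurate to any prescribed order. We derive a local estimator for stationary, exponentially mixing processes in $N$ dimensions with $C^\beta$ drift and $C^{\beta+1}$ forcing amplitude, $\beta\ge1$, at points where the density is bounded above and below. Let $\Delta$ be the sampling step and $T$ the record length. Suppose that $\sigma^2\ge\Delta^3$ and that $\ell=(\sigma^2\Delta)^{1/4}$ is polynomially small in $T$. Then the estimator is minimax optimal up to a logarithmic factor (for the diffusion, $\ell$ must also not be too small). In this range the drift can be estimated at the rate of a noise-free continuous record if and only if $T\ell^{\beta+N}$ stays bounded.

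## I. Introduction

Systems with inertia that are subject to rapidly fluctuating forces are commonly described by the Itô equation
$$dX=V\,dt,\qquad dV=f(Y)\,dt+g(Y)\,dW,\qquad Y=(X,V)\in\mathbb R^{2N}.\tag{1}$$
Its dynamics are determined by the drift $D^{(1)}:=f$ and the diffusion $D^{(2)}:=gg^t$. If $Y$ is recorded, both functions can be obtained from conditional moments of the increments [1]. An experiment, however, typically provides only the noisy positions
$$X^*(t_j)=X(t_j)+\Gamma_j,\qquad t_j=j\Delta\in[0,T].\tag{2}$$

Replacing $V$ by a difference quotient causes two problems. The quotient is a time average of $V$, which produces systematic errors such as the well known factor $2/3$ in the diffusion [2]. It also amplifies the measurement noise.

Lehle and Peinke [3] expanded the observable moments with respect to both effects and obtained a modified embedding approach (MEA). Their expansion needs Gaussian noise of variance $\sigma^2=O(\tau^3)$, where $\tau$ is the time increment. Noise terms and finite-time terms of higher order depend on $\tau$ in the same way, so the moments can be fitted to order three at most [3, App. B].

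Brückner, Ronceray and Broedersz [4] extended the admissible range to $\sigma\ll\Delta$, in dimensionless units, and allowed non-Gaussian noise. Errors of order $\Delta$ and $\sigma^2/\Delta^2$ remain in their estimators [5]. Other work treats noise-free positions [6], continuous records of $Y$ [7], or strong noise on first order equations [8]. The recent estimator of Ruzayqat, Bortz and Dukić [9] tolerates noise of fixed strength. It is parametric, however, and its theory assumes Gaussian noise, measurements of all state components and $T\Delta^2\to0$.

The purpose of this paper is to treat Eq. (2) without a smallness assumption on $\sigma$, without a model for the noise distribution and without a parametric form of $f$ and $g$. The resulting method will be called the interleaved embedding approach (IEA). Its accuracy is governed by the time scale
$$\ell:=\max\{\Delta,(\sigma^2\Delta)^{1/4}\}.\tag{3}$$
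Under the assumptions of Sec. II, it is consistent whenever $T\to\infty$ and $\ell\to0$. Thus $\sigma$ may even diverge, as long as $\sigma\ll\Delta^{-1/2}$. We also prove lower bounds that hold for every method.

Several ingredients are known. Local averages and interleaved grids are used in the analysis of financial data [10]. Products of repeated measurements are used in polynomial regression with errors in the variables [11]. Stanton [12] combined several increments to cancel finite-time errors. Functions of earlier data serve as instrumental variables for stochastic equations in [9, 13]. Local polynomial fits and two-point lower bounds are standard [14]. The lower bounds also borrow the idea of coupling by feedback [15] and Barvinok's truncation of the logarithm of a zero-free partition function [16].

The assumptions are collected in Sec. II. Section III derives the moment relations that replace those of [3], and Sec. IV turns them into an estimator. Section V gives the lower bounds, and Sec. VI compares the results. The technical proofs are in the appendices.

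## II. Process and measurement noise

Fix $\beta\ge1$, a constant $L$ and a point $y_0\in\mathbb R^{2N}$. Set $\gamma_1=\beta$ and $\gamma_2=\beta+1$. The $C^\gamma$ norm bounds all derivatives of order less than $\gamma$, together with the Hölder constant of exponent $\gamma-\lceil\gamma\rceil+1$ of the highest ones.

**(A1)** On the unit ball around any $y$, the $C^\beta$ norm of $f$ and the $C^{\beta+1}$ norm of $g$ are at most $L(1+|y|)$.

**(A2)** Given the whole path $Y$, the $\Gamma_j$ are independent, have mean zero and have mean square at most $\sigma^2$. The conditional law of $\Gamma_j$ is unknown. It may depend on $j$ and on the path up to time $t_j$.

**(A3)** The process $Y$ is stationary with $\langle e^{|Y|/L}\rangle\le L$. Its strong mixing coefficient at lag $t$ is at most $Le^{-t/L}$. On the unit ball around $y_0$ it has a density between $1/L$ and $L$.

Skewed, heavy-tailed and state-dependent noise is therefore admitted.

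Let $\langle\cdot\rangle_t$ denote the average conditioned on the path and the measurement errors up to time $t$, and let $\|\cdot\|_{n,t}$ be the corresponding $L^n$ norm. By (A2), the future of $Y$ under this conditioning is the solution of Eq. (1) started at $Y(t)$.

In conditional statements, $O(a)$ denotes a quantity bounded by $Ca(1+|Y(t)|)^C$. Constants $c,C$ may depend on $N,\beta,L,y_0$ and on fixed exponents, but never on $\sigma,\Delta,T$. Linear growth gives the standard estimate
$$\Big\|\sup_{s\le\theta}|Y(t+s)-Y(t)|\Big\|_{n,t}=O(\theta^{1/2}),\qquad\theta\le1.\tag{4}$$

## III. Moments of the interleaved values

Fix an odd integer $p>4N+2\beta+2$ and put $K=\lceil(\beta+1)/2\rceil$. For an integer $m\ge1$ let $\tau=mp\Delta$, and assume $3K\tau\le1$. The step sizes will be $\theta=q\tau$ with $q=1,\dots,K$.

For a sampling time $t$, and for $r=1,\dots,p$ and $b=0,1,2$, define
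$$\bar X_{r,b}=\frac1m\sum_{j=0}^{m-1}X^*\big(t+\theta(b+u_{rj})\big),\qquad u_{rj}=\frac{jp+r}{mp}.$$
All arguments are sampling times in $(t,t+3\theta]$. For fixed $\theta$, no sampling time occurs twice. Each subseries $r$ supplies a state and a velocity increment,
$$y_r=\Big(\bar X_{r,0},\frac{\bar X_{r,1}-\bar X_{r,0}}\theta\Big),\qquad d_r=\frac{\bar X_{r,2}-2\bar X_{r,1}+\bar X_{r,0}}\theta .$$

Let $y_r^\circ,d_r^\circ$ be the same quantities without measurement noise. The components of $y_r^\circ$ are averages of components of $Y(t+\theta u)$ over $u\in[0,2]$, with weights independent of $\theta$. Integration by parts gives
$$d_r^\circ=\int_0^{3\theta}w_r(s/\theta)\,dV(t+s)=-\int_0^3w_r'(u)\,[V(t+\theta u)-V(t)]\,du,\tag{5}$$
where $w_r(u)=m^{-1}\sum_j(1-|u-u_{rj}-1|)_+$. One has $\int w_r=1$ and $|w_r'|\le1$. Two unit hat functions shifted by at most one have an overlap integral of at least $1/6$, so $\kappa:=\int w_1w_2\ge1/6$.

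For a monomial $y^\alpha=y_{i_1}\cdots y_{i_{|\alpha|}}$ with $|\alpha|<\beta+1$, consider
$$m^{(1)}=\frac{d_1}\theta,\qquad m^{(2)}=\frac{d_1d_2^t}{\kappa\theta},\qquad\pi_\alpha=\prod_{r=1}^{|\alpha|}(y_r-y_0)_{i_r}.\tag{6}$$
Different factors use different measurements. Condition on the whole path and on the errors up to time $t$. The factors are then independent, and their means are $y_r^\circ-y_0$ and $d_r^\circ$. Hence the conditional averages of Eq. (6) are *exactly* those of the noise-free series.

It remains to expand these averages. Appendix A shows that a $C^\gamma$ function of finitely many values $Y(t+\theta u)$, with $\gamma\le\beta+1$, has a conditional average of the form
$$\text{(value at }\theta=0)+\sum_{1\le j<\gamma/2}c_j\theta^j+O(\theta^{\gamma/2}).\tag{7}$$
The coefficients $c_j=O(1)$ do not depend on $\theta$. This applies to $\pi_\alpha$ with $\gamma=\beta+1$. It also applies, with $\gamma=\beta$, to
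$$\langle m^{(1)}\rangle_t=\int w_1(u)\,\langle f(Y(t+\theta u))\rangle_t\,du .$$

For $m^{(2)}$, write $d_r^\circ=I_r+F_r$. Here $I_r$ is the stochastic integral in Eq. (5), and $F_r=\theta\int w_r(u)f(Y(t+\theta u))\,du$. Then
$$d_1^\circ d_2^{\circ t}=I_1I_2^t+d_1^\circ F_2^t+F_1d_2^{\circ t}-F_1F_2^t .$$
After division by $\kappa\theta$, each term has an expansion (7) with $\gamma=\beta+1$:

- By the Itô isometry, the first term gives $\kappa^{-1}\int w_1w_2\,\langle gg^t(Y(t+\theta u))\rangle_t\,du$. Its value at $\theta=0$ is $gg^t(Y(t))$.
- By Eq. (5), the next two terms are integrals of $\langle[V(t+\theta u)-V(t)]f(Y(t+\theta u'))^t\rangle_t$ or its transpose. Replacing $f$ by its Taylor polynomial at $Y(t)$ costs $O(\theta^{1/2}\theta^{\beta/2})$. Equation (7) applies to the remaining polynomial, whose value at $\theta=0$ vanishes.
- The last term is $\theta$ times an expansion with $\gamma=\beta$. Powers $\theta^j$ with $j\ge(\beta+1)/2$ are moved to the remainder.

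Only the powers $\theta,\dots,\theta^{K-1}$ have to be removed. The weights $\lambda_q=(-1)^{q-1}\binom Kq$ satisfy $\sum_q\lambda_q=1$ and $\sum_q\lambda_qq^j=0$ for $1\le j<K$. We therefore define
$$M^{(k)}=\sum_{q=1}^K\lambda_q\,m^{(k)}\big|_{\theta=q\tau},\qquad P_\alpha=\sum_{q=1}^K\lambda_q\,\pi_\alpha\big|_{\theta=q\tau}$$
and arrive at the following result.

**Theorem 1.** *Assume (A1), (A2) and $3K\tau\le1$. For every $\sigma$, for $k=1,2$ and for $|\alpha|<\beta+1$,*
$$\langle M^{(k)}\rangle_t=D^{(k)}(Y(t))+O(\tau^{\gamma_k/2}),\qquad\langle P_\alpha\rangle_t=(Y(t)-y_0)^\alpha+O(\tau^{(\beta+1)/2}).\tag{8}$$
*The left hand sides do not depend on the measurement noise.*

Equation (8) may be multiplied by any bounded function of the earlier data, such as the indicator of a bin. In contrast to [3], it contains neither negative powers of $\tau$ nor derivatives of the density.

The noise does affect the fluctuations. Given the path, the noise parts of $y_r$ and $d_r$ have mean square at most
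$$C\sigma^2/(m\theta^2)\le C\ell^4/\tau^3,$$
which is at most $C\tau$ if $\tau\ge\ell$. Consider a product of $j$ components of $y_r-Y(t)$ or $d_r$, with distinct indices $r$. Conditional independence and Eq. (4) give
$$\|\text{product}\|_{2,t}=O(\tau^{j/2}),\qquad\tau\ge\ell.\tag{9}$$
In particular, $\|M^{(k)}\|_{2,t}^2=O(\tau^{k-2})$ and $\|P_\alpha\|_{2,t}=O(1)$. Only second moments of the noise have been used.

## IV. Interleaved embedding approach (IEA)

Fix $k$, write $\gamma=\gamma_k$ and choose a bandwidth $h\le1$. Let $\psi(z)$ be the vector of all monomials $z^\alpha$ with $|\alpha|<\gamma$, and let $a(z)=(1-|z|)_+\psi(z)$.

The record is divided into $n\asymp T/\tau$ windows, starting at $s_i=i(3K+2)\tau$. Put $s_i'=s_i+2\tau$. A component $D$ of $D^{(k)}$ is estimated as follows.

1. Compute $y_1,\dots,y_p$ at time $s_i$ with $\theta=\tau$. Let $\hat Y_i$ be their componentwise median, and set $A_i=h^{-2N}a((\hat Y_i-y_0)/h)$. This uses only data up to $s_i'$.
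2. At time $s_i'$, compute the relevant component $M_i$ of $M^{(k)}$ and the vector $B_i=(h^{-|\alpha|}P_\alpha)_{|\alpha|<\gamma}$.
3. Solve
$$G\hat c=\frac1n\sum_iA_iM_i,\qquad G=\frac1n\sum_iA_iB_i^t.\tag{10}$$
The estimate is the constant coefficient $\hat c_0$, or zero if $G$ is singular.

For the error analysis, assume $\tau\ge\ell$, $\varepsilon:=\sqrt\tau/h\le1$ and $Th^{2N}\ge\log^2T$. Consider one window, drop its index, and put $z=(Y(s)-y_0)/h$ and $\hat z=(\hat Y-y_0)/h$.

First, the true state has to be localized. A median of noise parts can exceed $\lambda\sqrt\tau$ in modulus only if at least $(p+1)/2$ of them do. By independence and Chebyshev's inequality, this has probability at most $C\lambda^{-p-1}$. Together with Eq. (4), this yields $\|\hat z-z\|_{p,s}=O(\varepsilon)$. The event $E=\{|\hat z|\le1\text{ or }|z|\le1\}$ thus has conditional probability $O((1+|z|)^{-p})$.

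For every $H$ with $\|H\|_{2,s}=O((1+|z|)^\gamma)$, the Cauchy–Schwarz inequality now gives
$$h^{-2N}\langle|H|1_E\rangle\le Ch^{-2N}\big\langle(1+|z|)^{\gamma-p/2}(1+|Y(s)|)^C\big\rangle\le C.\tag{11}$$
The last step uses $p/2-\gamma>2N$. For $|Y(s)-y_0|\le1$ one integrates against the bounded density. Elsewhere $(1+|z|)^{-2N}\le h^{2N}$, and the moments of $Y$ are bounded.

Next, $G$ has to be inverted. Expanding the products in $B$ around $z$ and using Eqs. (4) and (9) gives
$$\|B-\psi(z)\|_{2,s}=O\big(\varepsilon(1+|z|)^\gamma\big).$$
Since $a$ is bounded and Lipschitz, Eq. (11) implies
$$\langle|G-G^\circ|\rangle\le C\varepsilon,\qquad G^\circ=\frac1{nh^{2N}}\sum_ia(z_i)\psi(z_i)^t .$$
By the lower density bound, $\langle G^\circ\rangle\ge cI$. Entries of $h^{-2N}a\psi^t$ at time lag $t$ have covariance at most $Ch^{-4N}\min\{h^{2N},e^{-t/L}\}$. Summing over the lags shows that the entries of $G^\circ$ have variance at most
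$$C\log(2/h)/(Th^{2N})\le C/\log T .$$
For small $\varepsilon$ and large $T$, therefore, $|G^{-1}|\le C$ with probability at least $7/8$.

Finally, let $c^\circ\cdot\psi((y-y_0)/h)$ be the Taylor polynomial of $D$ at $y_0$, and set $e_i=M_i-c^\circ\cdot B_i$. Then $G(\hat c-c^\circ)=n^{-1}\sum_iA_ie_i$. Note that $c^\circ\cdot B_i$ is a combination of the $P_\alpha$ with bounded coefficients. Theorem 1 and Eq. (9) give
$$\langle e_i\rangle_{s_i'}=O\big(|Y(s_i')-y_0|^\gamma+\tau^{\gamma/2}\big),\qquad\langle e_i^2\rangle_{s_i'}=O(\tau^{k-2}).$$
By Eqs. (4) and (11), $A_i\langle e_i\rangle_{s_i'}$ has mean modulus at most $Ch^\gamma$. The terms $A_i(e_i-\langle e_i\rangle_{s_i'})$ are martingale differences, each with mean square at most $C\tau^{k-2}h^{-2N}$. Their average thus has mean square at most $C\tau^{k-1}/(Th^{2N})$. Summing over the components of $D^{(k)}$ and applying Markov's inequality proves the following.

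**Theorem 2.** *Assume (A1)–(A3). There are constants $\varepsilon_0,T_0,C$ such that, whenever $T\ge T_0$, $\tau\ge\ell$, $\sqrt\tau/\varepsilon_0\le h\le1$ and $Th^{2N}\ge\log^2T$, the IEA satisfies*
$$|\hat D^{(k)}-D^{(k)}(y_0)|\le C\left[h^{\gamma_k}+\Big(\frac{\tau^{k-1}}{Th^{2N}}\Big)^{1/2}\right]\tag{12}$$
*with probability at least $3/4$.*

The same proof gives any confidence level below one, with other constants.

## V. Errors of an arbitrary approach

Let $R_k$ be the minimax error. It is the infimum of all $r$ for which some function of the data (2) lies within $r$ of $D^{(k)}(y_0)$ with probability at least $3/4$, for every model obeying (A1)–(A3). Define
$$h_k=(\ell^{k-1}/T)^{1/(2\gamma_k+2N)},\qquad r_k=h_k^{\gamma_k}.$$

**Theorem 3.** *Fix $\delta>0$ and a sufficiently large $L$. Let $\sigma^2\ge\Delta^3$ and $\ell\le T^{-\delta}$. For large $T$,*
$$c\left[r_k+(\ell/\log T)^{\gamma_k/2}\right]\le R_k\le C\left[r_k+\ell^{\gamma_k/2}\right],\tag{13}$$
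*where the upper bound for $k=2$ additionally assumes $T^{\beta+1}\ell^N\ge T^\delta$. Moreover,*
$$R_1\ge c\,(\ell^2/T)^{\beta/(2\beta+2N+4)}.\tag{14}$$
*Consequently, $R_1=O(T^{-\beta/(2\beta+2N)})$ if and only if $T\ell^{\beta+N}=O(1)$.*

*The upper bounds are attained by the IEA. The lower bounds hold even for Gaussian noise of known variance. The bound $R_1\ge cr_1$ holds even if $Y$ is recorded continuously and without noise.*

For the upper bounds, use Theorem 2 with $m=\lceil\ell/\Delta\rceil$, so that $\tau\asymp\ell$, and with $h=\max\{h_k,\sqrt\tau/\varepsilon_0\}$. The condition on $Th^{2N}$ holds because
$$Th_1^{2N}=T^{\beta/(\beta+N)},\qquad Th_2^{2N}=(T^{\beta+1}\ell^N)^{1/(\beta+1+N)} .$$

For the lower bounds, suppose that two admissible models have data laws at total variation distance less than $1/2$. Then $R_k$ is at least half the difference of their values $D^{(k)}(y_0)$. Appendix B constructs such pairs for $r_1$, $r_2$ and Eq. (14). Appendix C constructs a pair for the terms containing $\ell/\log T$.

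It remains to check the threshold. If $T\ell^{\beta+N}=O(1)$, then $\ell^{\gamma_k/2}=O(r_k)$ for both $k$. Conversely, the right hand side of Eq. (14), divided by $r_1$, is a constant times
$$(T\ell^{\beta+N})^{\beta/[(\beta+N)(\beta+N+2)]}.$$
This is unbounded when $T\ell^{\beta+N}$ is unbounded.

## VI. Summary of results

The approaches for noisy positions compare as follows.

| Approach | Measurement noise | Systematic error of the moments |
|---|---|---|
| MEA [3] | Gaussian, $\sigma^2=O(\tau^3)$ | can be fitted to order three at most |
| Brückner et al. [4, 5] | $\sigma\ll\Delta$ | $O(\Delta)+O(\sigma^2/\Delta^2)$ |
| IEA | (A2), any $\sigma$ | $O(\tau^{\gamma_k/2})$, independent of the noise |

Within the range of Theorem 3 there are two regimes. For $T\ell^{\beta+N}=O(1)$, the rates $R_k\asymp r_k$ are exact up to constants, and the noise has no effect on the rate for the drift. For larger $\ell$, the errors are $\ell^{\beta/2}$ and $\ell^{(\beta+1)/2}$ up to powers of $\log T$. A longer record then brings at most a logarithmic gain.

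For noise of fixed amplitude, $\ell\asymp\Delta^{1/4}$, and the threshold reads $\Delta=O(T^{-4/(\beta+N)})$.

## VII. Conclusions

Neither weak Gaussian noise nor a bounded order of accuracy is inherent in the embedding of a second order process. If each factor of a moment is computed from its own subseries, noise obeying (A2) drops out. The remaining errors can be cancelled as far as the smoothness of the coefficients allows. What cannot be removed is a limit on the velocity resolution, of about $\sqrt\ell$.

Some questions remain. The logarithmic gap in Eq. (13) is not closed, and the lower bounds are proved only for $\sigma^2\ge\Delta^3$. The choice of $\tau$ and $h$ uses $\beta$, $L$ and an upper bound on $\sigma$. The constants have not been optimized, and no numerical tests are reported.

## Appendix A: Itô expansion at several times

Let $0<\gamma\le\beta+1$. Let $\varphi(y_1,\dots,y_n)$ have polynomially growing $C^\gamma$ norms on unit balls. We prove Eq. (7) for $\varphi(Y(\theta u_1),\dots,Y(\theta u_n))$ with $Y(0)=y$, uniformly in $u\in[0,3]^n$.

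For $\gamma\le1$, the claim follows from Eq. (4). For $1<\gamma\le2$, expand $\varphi$ to first order. The linear terms have mean $O(\theta)$, and the remainder has mean $O(\theta^{\gamma/2})$.

For $\gamma>2$, put $\Upsilon(s)=(Y(\theta\min\{u_i,s\}))_{i\le n}$. Itô's formula gives
$$\langle\varphi(\Upsilon(3))\rangle_0=\varphi(y,\dots,y)+\theta\int_0^3\langle(\mathcal L_s\varphi)(\Upsilon(s))\rangle_0\,ds,$$
with
$$\mathcal L_s=\sum_{u_i>s}\big[v_i\cdot\nabla_{x_i}+f(y_i)\cdot\nabla_{v_i}\big]+\frac12\sum_{u_i,u_j>s}g(y_i)g(y_j)^t:\nabla_{v_i}\nabla_{v_j}.$$
The stochastic integrals have mean zero by polynomial growth and Eq. (4). The function $\mathcal L_s\varphi$ does not depend on $\theta$, and it satisfies the hypothesis with $\gamma-2$, uniformly in $s$ and $u$. Induction on $\lceil\gamma/2\rceil$ completes the proof.

## Appendix B: Localized perturbations

In both remaining appendices, the measurement noise is Gaussian and independent of the path. We now write $\sigma^2$ for its variance per component, which is $1/N$ times the bound in (A2). We also round $\ell$ up to a multiple of $\Delta$. Only the relation $\sigma^2\Delta\asymp\ell^4$ will be used.

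The reference model has $f_0=-x-v$ and $g=I$. Its stationary density is $\rho_0\propto e^{-|y|^2}$.

**Lemma B1.** *Let $f=f_0+f_1$ and $g=I+g_1$ be smooth, with $\|f_1\|_{C^\beta}+\|g_1\|_{C^{\beta+1}}$ below a small constant. Then (A1) and (A3) hold with a fixed $L$. If $\sup(|f_1|+|g_1|+|\nabla g_1|)\to0$, the stationary law tends to $\rho_0$ in total variation.*

*Proof.* The drift is Lipschitz, and $gg^t$ is bounded, Lipschitz and uniformly positive definite. Under these conditions, the transition density of Eq. (1) at time one obeys [17, Thm. 1.1]
$$C^{-1}e^{-C|y'-\Theta(y)|^2}\le p(y,y')\le Ce^{-|y'-\Theta(y)|^2/C},$$
where $\Theta$ is the time-one flow of the unforced equation.

Let $Q$ be a positive quadratic Lyapunov function of the linear reference flow. For small $c$, the generator maps $e^{cQ}$ to a function bounded above by $C-c'e^{cQ}$. This drift condition and the minorization on compact sets are the hypotheses of Harris' theorem [18]. They give a stationary law $\rho$ with $\int e^{cQ}\rho\le C$, and convergence to it from $y$ with total variation error at most $Ce^{cQ(y)-c''t}$. All constants are uniform. Mixing follows, and the bounds on $p$ give the bounds on $\rho$.

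For the last claim, keep $g$ and use the drift
$$\bar f=f_0+\frac{\nabla_v\cdot[(gg^t-I)\rho_0]}{2\rho_0}.$$
It is locally Lipschitz with linear growth, and $\rho_0$ solves the corresponding stationary Fokker–Planck equation. Hence $\rho_0$ is invariant for this model [19]. Start both models from $\rho_0$. By Girsanov's theorem, the relative entropy of the $\bar f$ model with respect to the $f$ model on $[0,t]$ is at most $Ct\int|f-\bar f|^2\rho_0$, which tends to zero. Thus the distance between $\rho$ and $\rho_0$ is at most $o(1)+Ce^{-c''t}$ for each fixed $t$. ∎

**Lemma B2.** *Let*
$$dX=(U+\mu_t)\,dt,\qquad dU=(f_0(X,U)+\nu_t)\,dt+(I+H_t)\,dW,$$
*with bounded adapted $\mu,\nu,H$. Start the reference model from the law of $(X,U)(0)$. The relative entropy of the data (2) with respect to the reference data is at most*
$$CT\sup_t\big\langle|\nu_t|^2+|H_t|^2/\ell+|\mu_t|^2/\ell^2\big\rangle.\tag{B1}$$

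*Proof.* Define $Z=(Z_1,Z_2)$ by $Z(0)=0$ and
$$dZ_1=(Z_2+\mu)\,dt,\qquad dZ_2=-(Z_1/\ell^2+2Z_2/\ell)\,dt+H\,dW .$$
In the variables $(Z_1/\ell,Z_2)$ the propagator is bounded by $Ce^{-t/(2\ell)}$. Therefore
$$\langle|Z_1|^2/\ell^2+|Z_2|^2\rangle\le C\sup_t\langle|\mu_t|^2+\ell|H_t|^2\rangle .$$
The process $(X,U)-Z$ solves the reference equation driven by $W+\int u\,dt$, where
$$u=\nu+f_0(Z)+Z_1/\ell^2+2Z_2/\ell .$$
The data are its positions plus the errors $\Gamma_j+Z_1(t_j)$.

Adding an adapted drift $u$ to a Brownian motion gives relative entropy at most $\frac12\langle\int|u|^2dt\rangle$ with respect to Wiener measure [20]. The shifts of the $\Gamma_j$ are covered by representing $\Gamma_j/\sigma$ as further Brownian increments after time $T$. The total entropy is thus at most
$$\frac12\int_0^T\langle|u|^2\rangle\,dt+\frac1{2\sigma^2}\sum_j\langle|Z_1(t_j)|^2\rangle .$$
With $\sigma^2\Delta\asymp\ell^4$, this gives Eq. (B1). ∎

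Let $b$ be smooth and supported in the unit ball, with $b(0)\ne0$ and $\sum_i\partial_{v_i}^2b(0)\ne0$. Put $b_h=b((y-y_0)/h)$, and let $\mathbf e$ be the first unit vector. Three stationary models are compared with the reference model. For small $c$ they satisfy Lemma B1, and the support of $b_h$ has probability at most $Ch^{2N}$.

1. Take $f_1=ch^\beta b_h\mathbf e$ and $g_1=0$, with $h=h_1$. The bound (B1) is $Cc^2Th^{2\beta+2N}=Cc^2$. Girsanov's theorem gives the same bound for the complete path.

2. Take $f_1=0$ and $g_1=ch^{\beta+1}b_hI$, with $h=h_2$. The bound is $Cc^2Th^{2\beta+2+2N}/\ell\le Cc^2$.

3. Take $\chi=ch^{\beta+2}b_h$, with $h=(\ell^2/T)^{1/(2\beta+2N+4)}$, and
$$g=(I-\mathbf e\,\nabla_v\chi^t)^{-1},\qquad f=g\Big[f_0+\mathbf e\big(v\cdot\nabla_x\chi+\tfrac12gg^t:\nabla_v\nabla_v\chi\big)\Big].$$
Then $|f_1(y_0)|\asymp ch^\beta$. By Itô's formula, $U=V-\chi(Y)\mathbf e$ satisfies Lemma B2 with $\mu=-\nu=\chi\mathbf e$ and $H=0$. The bound is $Cc^2Th^{2\beta+4+2N}/\ell^2=Cc^2$.

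In each case the law of $(X,U)(0)$ tends to $\rho_0$ in total variation. In case 3, this also uses that the change of variables tends to the identity in $C^1$. By Pinsker's inequality, the stationary data laws are at distance less than $1/2$ for small $c$ and large $T$. This proves $R_k\ge cr_k$ and Eq. (14).

## Appendix C: Rapidly oscillating perturbations

We show that $R_k\ge c(\ell/\log T)^{\gamma_k/2}$. If $T\ell^{\beta+N}\le1$, this already follows from $R_k\ge cr_k$. So we may assume $T^{-1/2}\le\ell\le2T^{-\delta}$.

Only the first coordinate will be perturbed, so it suffices to take $N=1$. Enlarging $T$ slightly, divide the record into $n=T/\ell\le T^2$ blocks of length $\ell$.

### 1. The two models

Let
$$h^2=\frac{\ell}{C_*\log T},\qquad\chi(u)=\eta\sin(u/h+\omega),\qquad\eta=\eta_*:=ch^{\beta+2},$$
where $C_*\ge1$ is chosen at the end. Let $\mathbb P_\omega$ describe the process
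$$dX=(U+\chi(U))\,dt,\qquad dU=-(X+U)\,dt+dW,\qquad(X,U)(0)\sim\rho_0 .$$
With $V=U+\chi(U)$ this is Eq. (1), where, in terms of $v=u+\chi(u)$,
$$g_1=\chi'(u),\qquad f_1=\tfrac12\chi''(u)+\chi(u)-\chi'(u)(x+u).$$

Multiply $f_1$ by a smooth cutoff that equals one for $|y|\le\log T$ and vanishes for $|y|\ge2\log T$. The $C^\beta$ norm of the last term is then $O(ch\log T)$. The other terms of $f_1$ have $C^\beta$ norm $O(c)$, and $g_1$ has $C^{\beta+1}$ norm $O(c)$. Thus Lemma B1 applies.

The process $(X,U)$ differs by $O(\eta)$ from the stationary reference process with the same start and the same $W$. The cutoff region is therefore reached before time $T$ with probability $o(1)$. By Lemma B1, passing to the stationary initial law also costs $o(1)$ in total variation.

Choose two phases with $v_0/h+\omega=\pi/4$ and $5\pi/4$, where $y_0=(x_0,v_0)$. Their values $D^{(k)}(y_0)$ differ by at least $c'h^{\gamma_k}$, for both $k$. It remains to show that their data laws under $\mathbb P_\omega$ are at distance $o(1)$.

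### 2. The reference process given the data

Let $\mathbb P$ and $\mathbb E$ refer to the stationary reference model. Given the data $X^*$, its path is Gaussian and Markovian. A linear functional $\xi$ of the position path has conditional variance $\sup_\phi\xi(\phi)^2/\|\phi\|^2$, with the Cameron–Martin norm
$$\|\phi\|^2=2\phi(0)^2+2\phi'(0)^2+\int_0^T(\phi''+\phi'+\phi)^2dt+\sigma^{-2}\sum_j\phi(t_j)^2 .$$
Two consequences are needed.

*The velocity stays uncertain.* For any times $s_1,\dots,s_k$ and signs $\epsilon_r$ with $\sum_r\epsilon_r\ne0$,
$$\operatorname{Var}\Big(\sum_r\epsilon_rV(s_r)\,\Big|\,X^*\Big)\ge c_k\ell.\tag{C1}$$
To see this, take a smooth $b_0$ supported in $(-1,1)$ and equal to one near zero. On each component of $\bigcup_r[s_r-\ell,s_r+\ell]$, choose a point $s$ and put
$$\phi(t)=(t-s)\Big[1-\prod_r\big(1-b_0((t-s_r)/\ell)\big)\Big].$$
Set $\phi=0$ elsewhere. Then $\phi'(s_r)=1$, and $|\phi^{(j)}|\le C_k\ell^{1-j}$ for $j\le2$. Hence
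$$\|\phi\|^2\le C_k\big[\ell^{-1}+\ell^3/(\sigma^2\Delta)\big]\le C_k/\ell,$$
which proves Eq. (C1).

*The ends of a block are not fully correlated.* On a closed block, put
$$S=\ell^{-3/2}\sup|\phi|+\ell^{-1/2}\sup|\phi'|.$$
Split $\phi$ into its tangent at the left end and a remainder. The remainder contributes at most $C\|\phi''\|_{L^2}$ to $S$, with the norm taken on the block. An affine function is controlled by its root mean square on the equidistant sampling points, which include both ends. For $\phi$ itself this root mean square is at most $C\ell^{3/2}\|\phi\|$. Thus
$$S\le C(\|\phi''\|_{L^2}+\|\phi\|)\le C\|\phi\|+C\ell S,$$
and so $S\le C\|\phi\|$.

Let $b_1$ fall smoothly from one to zero inside the block, with $|b_1^{(j)}|\le C\ell^{-j}$. The bound on $S$ gives $\|b_1\phi\|\le C\|\phi\|$. If $\xi$ and $\xi'$ are linear in the states at the left and right ends, then $(\xi+\xi')(b_1\phi)=\xi(\phi)$. Therefore
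$$\operatorname{Var}(\xi|X^*)\le C\operatorname{Var}(\xi+\xi'|X^*).$$
Minimizing over multiples of $\xi'$ bounds their correlation by a constant $\varrho<1$. For Gaussian vectors, the maximal correlation of square integrable functions equals that of linear functions [21]. Conditional expectation from one end of a block to the other thus has norm at most $\varrho$ on centered $L^2$ functions.

### 3. A likelihood that factorizes over the blocks

On a block, written as $[0,\ell]$, define
$$e(t)=\frac{6t(\ell-t)}{\ell^3},\qquad\zeta=\int\chi(U)\,dt,\qquad\tilde V=U+\zeta e,\qquad\tilde X(t)=X(0)+\int_0^t\tilde V .$$
Since $\int e=1$, the pairs $(\tilde X,\tilde V)$ and $(X,U)$ agree at both ends.

On each line $U+\mathbb Re$, the map $U\mapsto\tilde V$ is a bijection with derivative $J=1+\int\chi'(U)e\,dt$. Its inverse is determined by
$$\zeta=\eta\int\sin\big((\tilde V-\zeta e)/h+\omega\big)\,dt.\tag{C2}$$
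Under Wiener measure, the coordinate $\int e'dU/\int e'^2dt$ along this line is Gaussian and independent of the rest of the path. A one-dimensional substitution therefore produces the density factor
$$J^{-1}\exp\Big(\zeta\int e'd\tilde V-\frac{\zeta^2}2\int e'^2dt\Big).$$

Combine this factor with the Girsanov densities and the densities of the measurement errors. In the Girsanov exponent, use
$$\int(X+U)\,dU=\big[XU+\tfrac12U^2\big]_0^\ell-\tfrac12\ell-\int U(U+\chi(U))\,dt.$$
The boundary terms cancel against those of the reference model. It follows that the law of $(\tilde X,\tilde V,X^*)$ under $\mathbb P_\omega$ has density $\prod_i\Lambda_i$ with respect to $\mathbb P$, where on each block
$$\begin{aligned}\log\Lambda={}&\int\big[U(U+\chi(U))-\tilde V^2\big]dt-\frac12\int\big[(X+U)^2-(\tilde X+\tilde V)^2\big]dt\\&+\zeta\int e'd\tilde V-\frac{\zeta^2}2\int e'^2dt-\log J\\&+\int[\chi(U)-\zeta e]\,\mathcal G\,dt-\frac1{2\sigma^2}\sum_j(X-\tilde X)^2(t_j).\end{aligned}\tag{C3}$$
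Here $U=\tilde V-\zeta e$, $X-\tilde X=\int_0^t[\chi(U)-\zeta e]$, and
$$\mathcal G(t)=\sigma^{-2}\sum_{t_j>t}\big[X^*(t_j)-\tilde X(t_j)\big].$$
The sums run over the block.

Let $\Xi_i$ consist of the variables $\tilde X(t)$, $\tilde V(t)$, $\ell^{3/2}\mathcal G(t)$ and $\ell^{3/2}\int e'd\tilde V$ of block $i$. Let $S_i$ be the supremum of their moduli. Under $\mathbb P$ these variables are centered Gaussian with bounded variances, and $\mathbb ES_i\le C$.

We use the Borell–TIS inequality [22]: the supremum of a centered Gaussian family with variances at most $v$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2v)}$. Conditioning on jointly Gaussian variables and recentering increases neither the variances nor the mean supremum.

Under $\mathbb P_\omega$, the variables in $\Xi_i$ differ by $O(\eta/\sqrt\ell)$ from those of the coupled reference process. Hence
$$\mathbb P_\omega\big(\max_iS_i>\log T\big)\to0.\tag{C4}$$

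Now fix $(\tilde X,\tilde V,X^*)$ and regard $\eta$ as complex. For $|\eta|\le h/6$, Eq. (C2) is a contraction on the disc $|\zeta|\le h\ell$. Its solution is analytic in $\eta$, with $|\zeta|\le3|\eta|\ell$. Then $U-\tilde V=O(|\eta|)$, $X-\tilde X=O(|\eta|\ell)$ and $|J-1|\le3|\eta|/h$. Inserting these bounds and $h\le\sqrt\ell$ into Eq. (C3) gives
$$|\log\Lambda_i|\le C(1+S_i)\,|\eta|/h.\tag{C5}$$

Call a block *good* if both components of its initial state have modulus at most $2\log T$ and $S_i\le4\log T$. Set $\tilde\Lambda_i=\Lambda_i$ on good blocks and $\tilde\Lambda_i=1$ otherwise. For $\eta=\eta_*$, let $\mathbb Q_\omega$ have density $\prod_i\tilde\Lambda_i$ with respect to $\mathbb P$.

If the initial state of a block is too large, then $\tilde\Lambda_i=1$. Otherwise the variables in $\Xi_i$ have means of modulus at most $3\log T$ given the past. In both cases
$$\mathbb E[\tilde\Lambda_i\,|\,\text{past}]\le1+Ce^{-c\log^2T}.$$
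So $\mathbb Q_\omega$ has mass at most $1+o(1)$. It agrees with $\mathbb P_\omega$ when all blocks are good. By Eq. (C4), the two measures are at distance $o(1)$.

### 4. The likelihood has no zeros

Put
$$\mathcal Z_\omega(\eta)=\mathbb E\Big[\prod_i\tilde\Lambda_i\,\Big|\,X^*\Big].$$
At $\eta=\eta_*$ this is the density of the data under $\mathbb Q_\omega$. By Eq. (C5), there is a radius $\eta_1=c_1h/\log T$ such that
$$|\tilde\Lambda_i-1|\le\varepsilon:=C|\eta|h^{-1}\log T\le(1-\varrho)/4\qquad\text{for }|\eta|\le\eta_1 .$$

Integrate out the blocks from the right, keeping $X^*$ fixed. Each step applies an operator that differs by at most $\varepsilon$, in $L^2$ operator norm, from the conditional expectation across the block.

Suppose that the current function is a multiple of $1+F$, where $F$ is centered and $\|F\|_2\le\lambda:=4\varepsilon/(1-\varrho)\le1$. The next step multiplies the mean by $1+\varepsilon_i$ with $|\varepsilon_i|\le2\varepsilon$. After normalization, the new centered part has norm at most
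$$\frac{\varrho\lambda+2\varepsilon}{1-2\varepsilon}\le\lambda .$$
By induction, $\mathcal Z_\omega=\prod_i(1+\varepsilon_i)$. It therefore has an analytic logarithm on the disc, with $|\log\mathcal Z_\omega|\le n\le T^2$.

For large $T$ one has $\eta_*/\eta_1\le Ch^{\beta+1}\log T\le T^{-\delta/2}$. With $k_0=\lceil6/\delta\rceil$, Cauchy's estimate gives
$$\log\mathcal Z_\omega(\eta_*)=\sum_{k=1}^{k_0}a_k(\omega)\,\eta_*^k+O(T^{-1}).\tag{C6}$$
Each $a_k$ is a fixed polynomial in the Taylor coefficients $z_1,\dots,z_k$ of $\mathcal Z_\omega$.

The same induction can be run from the left. Given $X^*$, the law of a single block under $\mathbb Q_\omega$ thus has a density proportional to $(1+F^-)\tilde\Lambda_i(1+F^+)$ with respect to $\mathbb P$, where $\|F^\pm\|_2\le\lambda$. At $\eta_*$, this density tends to one in $L^1$, uniformly in the data.

Call the data *regular* if $|\mathbb E[\xi|X^*]|\le\log T$ for all $\xi\in\bigcup_i\Xi_i$. For irregular data, Gaussian symmetry gives $\mathbb P(S_i>\log T|X^*)\ge1/2$ for some $i$. The corresponding conditional probability under $\mathbb Q_\omega$ is then at least $1/4$. Equation (C4) now shows that irregular data have $\mathbb Q_\omega$-mass $o(1)$.

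### 5. The phase drops out

Let the data be regular and let $k\le k_0$. Expand Eqs. (C2) and (C3) recursively in $\eta$. Every power of $\eta$ comes with exactly one sine or cosine of $\tilde V/h+\omega$. The coefficient of $\eta^k$ in $\prod_i\Lambda_i$ is therefore a superposition of terms
$$\xi_1\cdots\xi_j\exp\Big(\mathrm i\sum_{r=1}^k\epsilon_r\big[\tilde V(s_r)/h+\omega\big]\Big),\tag{C7}$$
with $j\le k$, $\epsilon_r=\pm1$ and $\xi_1,\dots,\xi_j\in\bigcup_i\Xi_i$.

The weights are deterministic and independent of $\omega$. Their total absolute mass is bounded by fixed powers of $n$, $1/h$, $1/\ell$ and $\ell/(\sigma^2\Delta)\asymp\ell^{-3}$. It is thus at most $T^C$ for large $T$, with $C$ independent of $C_*$. The same bound holds if some blocks are omitted from the product.

For regular data, all blocks are good with conditional probability at least $1-CT^2e^{-c\log^2T}$. By the Cauchy–Schwarz inequality, replacing $\tilde\Lambda_i$ by $\Lambda_i$ in the coefficient $z_k$ changes it by less than any power of $1/T$. Also $|z_k|\le T^C$.

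The terms (C7) with $\sum_r\epsilon_r=0$ do not depend on $\omega$. For the others, use the identity for jointly Gaussian variables
$$\mathbb E\Big[e^{\mathrm i\Phi}\prod_l\xi_l\Big]=\mathbb E\big[e^{\mathrm i\Phi}\big]\;\mathbb E\prod_l\big(\xi_l+\mathrm i\operatorname{Cov}(\xi_l,\Phi)\big),$$
conditionally on $X^*$, with $\Phi=\sum_r\epsilon_r\tilde V(s_r)/h$. By Eq. (C1), their total contribution to $z_k$ is at most
$$T^Ce^{-c\ell/h^2}=T^{C-cC_*}.$$

Choose $C_*$ so large that $a_1,\dots,a_{k_0}$ vary with $\omega$ by at most $O(1/T)$. Equation (C6) then gives $\mathcal Z_\omega(\eta_*)/\mathcal Z_{\omega'}(\eta_*)\to1$, uniformly over regular data and over the phases. Irregular data have mass $o(1)$ under both measures. The two data laws are therefore at total variation distance $o(1)$, which completes the proof of Theorem 3. ∎
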